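# EXACT RATES AND INCONSISTENCY OF THE DESIGN-ADAPTIVE UNIFORM KERNEL ESTIMATOR FOR MIXING MARKOV TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guerre (2004) estimates the Lipschitz conditional mean of a Markov chain at a point, with a uniform kernel and a data-driven bandwidth, and obtains a random rate $R_T$ under a minorization condition. We determine what remains of this result when minorization is replaced with $\beta$-mixing. For stationary chains with continuously distributed distances to the point and bounded conditional fourth moments, the error is of order at most $1/R_T+\ell_T/R_T^2$, where $\ell_T$ is the least $\ell$ with $T\beta(\ell)\le\ell$. The second term cannot be removed. For chains on $[-1,1]$, the exact worst-case order is found for every positive nonincreasing bound on the mixing coefficients and every symmetric marginal satisfying a growth condition. With a uniform marginal and the bound $s^{-\theta}$, the estimator keeps its rate for all chains if and only if $\theta\ge2$, and is consistent for all chains if and only if $\theta>1/2$. No positive mixing bound, however fast it decays, ensures consistency for all marginals, whereas summable maximal correlations preserve the rate $R_T$. Nearest neighbor estimators are affected in the same way.

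**Résumé :** On étudie l'estimateur à noyau uniforme et à fenêtre aléatoire de Guerre (2004) lorsque la condition de minoration est remplacée par une condition de $\beta$-mélange. Pour des chaînes stationnaires sur $[-1,1]$, de loi marginale symétrique soumise à une condition de croissance, on obtient l'ordre exact de l'erreur dans le pire des cas. L'estimateur peut ne pas être convergent, même pour une chaîne géométriquement ergodique.

*AMS 2000 subject classifications.* Primary 62M10; Secondary 62G08, 60J05.

*Key words and phrases.* Design-adaptation, Data-driven bandwidth, Absolute regularity, Nearest neighbors, Lower bounds.

## 1. Introduction

Since Stone (1977), letting the sample choose the size of the averaging neighborhood has been the usual way to free a local smoother from assumptions on the design. When the responses are independent given the whole design, this works for arbitrary covariates, see Kulkarni and Posner (1995) and Guerre (2000). In an autoregression each response is also the next covariate, so that one cannot condition on the design. Nearest neighbor methods for Markov chains have been studied by Yakowitz (1987, 1993) and Sancetta (2009), and kernel methods under null recurrence by Karlsen and Tjøstheim (2001).

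Guerre (2004) selects the bandwidth of a uniform kernel estimator by balancing a bias bound against the observed number of visits. He obtains a random rate $R_T$ under a minorization condition, which forces the successive visits to the estimation domain to be uniformly mixing. Closest to the present work is Delattre and Gaïffas (2011). They obtain a random rate with a logarithmic factor for sub-Gaussian martingale errors, with no mixing assumption, using a bandwidth chosen in a geometric grid. Their result may suggest that minorization is only a technical convenience.

The present paper shows that this is not so for Guerre's estimator, and measures how far the condition can be weakened. A bandwidth chosen in a continuum can separate the positive innovations from the negative ones.

First, an upper bound is given for stationary Hilbert-valued chains with continuously distributed distances and bounded conditional fourth moments. It adds a term driven by the $\beta$-mixing coefficients to $1/R_T$. This term disappears when the maximal correlations are summable. The bound extends to Harris recurrent chains started from their normalized invariant measure on the estimation domain.

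Second, a matching lower bound is proved for chains on $[-1,1]$, for every positive nonincreasing mixing bound and every symmetric marginal satisfying a growth condition. This gives necessary and sufficient conditions for the rate $R_T$ and for consistency. In particular, there is a geometrically ergodic chain with conditional mean zero for which the estimator exceeds $1/2$ with probability tending to one.

Third, under ergodicity alone, the estimator can be inconsistent in $L^1$, even with a uniform marginal and conditional mean zero.

The lower bounds use bisection, the device by which thresholds are shown to be unlearnable online (Littlestone, 1988). It also shows that they violate the uniform martingale law of large numbers (Rakhlin, Sridharan and Tewari, 2015), see also Ben-Eliezer and Yogev (2020). Here bisection has to be carried out by a stationary chain with a prescribed marginal and mixing rate, and at the very bandwidth the estimator selects. Rare long excursions are a classical source of counterexamples under geometric ergodicity, see Häggström (2005). The upper bound combines martingale chaining with brackets, as in Nishiyama (2000), with the coupling of Berbee (1979).

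Other failures of local rules under dependence are given by Györfi, Morvai and Yakowitz (1998) and Hanneke (2021). In our counterexamples the bias is zero and the failure comes from the innovations alone. To our knowledge, the exact orders and thresholds below are new.

Section 2 explains the mechanism. Section 3 states the assumptions and main results. Section 4 gives examples, a remedy, and the consequences for nearest neighbors. Theorems 1 to 5 and Corollary 1 are proved in Appendix A, and Propositions 1 and 2 in Appendix B.

## 2. Data-driven bandwidths under dependence: an overview

Let $X_0,\dots,X_T$ be observations of a time-homogeneous Markov chain in a separable Hilbert space. Write $X_t=m(X_{t-1})+e_t$, where $m(y)=\mathbb E[X_1|X_0=y]$. For a point $x$, set

$$N_T(b)=\sum_{t=1}^T\mathbb I(\|X_{t-1}-x\|\le b),\qquad m_T(x;b)=\frac1{N_T(b)}\sum_{t=1}^TX_t\,\mathbb I(\|X_{t-1}-x\|\le b).$$

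Given constants $L,\sigma>0$, the bandwidth and the random rate of Guerre (2004) are

$$\hat b_T=\min\{b\ge0;\ L^2b^2N_T(b)\ge\sigma^2\},\qquad R_T=1/(L\hat b_T).\tag{2.1}$$

We call $m_T(x;\hat b_T)$ the *design-adaptive estimator*. The $k$-nearest neighbor estimator is $m_T(x;\hat b_{T,k})$, where $\hat b_{T,k}=\min\{b\ge0;\ N_T(b)\ge k\}$.

If $m$ is $L$-Lipschitz, then

$$\|m_T(x;b)-m(x)\|\le Lb+\frac1{N_T(b)}\Big\|\sum_{t=1}^Te_t\,\mathbb I(\|X_{t-1}-x\|\le b)\Big\|.\tag{2.2}$$

For a fixed $b$ the last sum is a martingale, and its size is at most of order $(\mathbb EN_T(b))^{1/2}$ whatever the dependence. This can be far from true for a random $b$.

**EXAMPLE 1: BISECTION.** Take $x=0$ on the real line, and a short interval of small distances. The chain visits a point whose distance to $0$ is the midpoint of this interval. It then jumps near $+1$ or $-1$ with equal probabilities. After a positive jump it keeps the outer half of the interval, and after a negative jump the inner half. It then repeats these steps with the half it has kept.

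Each jump is centered given the past. Yet every visit followed by a positive jump is closer to $0$ than every visit followed by a negative one. After $h$ rounds, some ball around $0$ contains about $h/2$ of these visits, all with positive responses.

The number of rounds is limited by the memory of the chain. For a stationary chain with kernel $P$ and marginal $\pi$, the $\beta$-mixing coefficients are

$$\beta(s)=\int\sup_A|P^s(y,A)-\pi(A)|\,\pi(dy).$$

Given a nonincreasing sequence $\beta_s$ in $[0,1]$ with $\beta(s)\le\beta_s$ for all $s\ge1$, define

$$\ell_T=\min\{\ell\ge1;\ T\beta_\ell\le\ell\}.\tag{2.3}$$

Heuristically, a run of length $\ell$ seen once in $T$ periods has stationary probability $\ell/T$. It is compatible with the mixing bound when $\ell<\ell_T$. The estimator averages about $\sigma^2R_T^2$ responses, so that a well-placed run should move it by about $\ell_T/R_T^2$. The next section shows that this is the exact effect of dependence.

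## 3. Assumptions and main results

### 3.1. Assumptions

Let $0<r\le\infty$, and let $\mathcal D$ be a Borel set containing all states within distance $r$ of $x$.

**ASSUMPTION M.** *There is a $\kappa>0$ such that, for all $y$ in $\mathcal D$,*

$$\|m(y)-m(x)\|\le L\|y-x\|\quad\text{and}\quad\mathbb E[\|e_1\|^4|X_0=y]\le(\kappa\sigma)^4.$$

*The function $F(b)=\mathbb P(\|X_0-x\|\le b)$ is continuous, with $F(0)=0$.*

The deterministic counterparts $b_T$ and $n_T$ of $\hat b_T$ and $N_T(\hat b_T)$ are defined by

$$n_T=TF(b_T)=\frac{\sigma^2}{L^2b_T^2}.\tag{3.1}$$

The lower bounds concern chains on $[-1,1]$, with $x=0$.

**ASSUMPTION F.** *$F$ is continuous on $[0,1]$ with $F(0)=0$ and $F(1)=1$. For some $\gamma>0$, $F(b)/b^\gamma$ is positive and nondecreasing on $(0,1]$.*

This covers all the powers $b^\gamma$, as well as designs which vanish exponentially fast at $0$. It implies that $F$ is strictly increasing, that $n_T\to\infty$ and that $n_T/T\to0$. Let $\pi_F$ be the symmetric law with $\pi_F[-b,b]=F(b)$.

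**DEFINITION 1.** *Let $F$ satisfy Assumption F, and let $\beta=\{\beta_s,s\ge1\}$ be nonincreasing with values in $(0,1]$. The class $\mathcal P(F,\beta)$ consists of the stationary Markov chains on $[-1,1]$ such that*

*i. the marginal law is $\pi_F$;*

*ii. $m$ is $L$-Lipschitz on $[-1,1]$;*

*iii. $\beta(s)\le\beta_s$ for all $s\ge1$.*

These chains satisfy Assumption M with $r=\infty$ and $\kappa=2/\sigma$. For $\sigma\ge1$, they meet the continuity, recurrence, smoothness and moment conditions of Guerre (2004, Definition 1). Only minorization is dropped. A chain is called *conditionally symmetric* if all its transition laws are symmetric about $0$, in which case $m\equiv0$.

**DEFINITION 2.** *An estimator $\hat m_T$ of $m(0)$ has exact order $r_T$ over a class $\mathcal P$ if*

$$\lim_{z\to\infty}\limsup_{T\to\infty}\sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat m_T-m(0)|>zr_T)=0,\tag{3.2}$$

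$$\liminf_{T\to\infty}\sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat m_T-m(0)|\ge cr_T)>0\quad\text{for some }c>0.\tag{3.3}$$

### 3.2. Main results

Let $\rho(s)$ be the maximal correlation between $X_0$ and $X_s$, and set $\Gamma=1+2\sum_{s\ge1}\rho(s)$.

**THEOREM 1.** *Consider a stationary chain satisfying Assumption M, and let $\epsilon>0$.*

*i. There is a $z$, depending only on $\epsilon$ and $\kappa$, such that for all $T\ge1$*

$$\mathbb P\Big(\|m_T(x;\hat b_T)-m(x)\|>z\Big(\frac1{R_T}+\frac{\ell_T}{\sigma R_T^2}\Big),\ \hat b_T\le r\Big)\le\epsilon.$$

*ii. If $\Gamma<\infty$, the same bound holds without the term in $\ell_T$, with $z$ depending also on $\Gamma$.*

The next result allows for null recurrence. The *process on $\mathcal D$* is the chain of the successive values of $X_t$ which lie in $\mathcal D$. Let $N_T(\mathcal D)$ be the number of $t<T$ with $X_t\in\mathcal D$.

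**THEOREM 2.** *Consider a Harris recurrent chain with invariant measure $\pi$, such that $\pi(\mathcal D)<\infty$ and $\pi\{y;\|y-x\|\le r\}>0$. Let $X_0$ have law $\pi(\cdot|\mathcal D)$, and let Assumption M hold. Compute $\ell_T$ and $\Gamma$ from the process on $\mathcal D$. Then*

$$\|m_T(x;\hat b_T)-m(x)\|=O_{\mathbb P}\Big(\frac1{R_T}+\frac{\ell_{N_T(\mathcal D)}}{R_T^2}\Big),$$

*and the second term can be dropped if $\Gamma<\infty$.*

Minorization makes the process on $\mathcal D$ uniformly mixing at a geometric rate, which implies $\Gamma<\infty$, see Bradley (2005). For a fixed chain started as above, Theorem 2 thus gives Guerre's rate under weaker dependence and with four moments instead of eight.

Our main result is that the term in $\ell_T$ cannot be improved.

**THEOREM 3.** *Let $F$ and $\beta$ be as in Definition 1.*

*i. The exact order of $m_T(0;\hat b_T)$ over $\mathcal P(F,\beta)$ is*

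$$\frac1{\sqrt{n_T}}+\min\Big(1,\frac{\ell_T}{n_T}\Big).$$

*ii. Let $\mathcal T$ be an infinite set of sample sizes along which $\ell_T/\sqrt{n_T}\to\infty$. Then $\mathcal P(F,\beta)$ contains a conditionally symmetric, aperiodic, positive Harris chain such that*

$$\mathbb P\Big(m_T(0;\hat b_T)\ge\frac1{640}\min\Big(1,\frac{\ell_T}{n_T}\Big)\Big)\ge\frac{\min(\gamma,1)}{180}\quad\text{for infinitely many }T\in\mathcal T.$$

*iii. Statement (ii) remains true with $\hat b_{T,k_T}$ and $k_T$ in place of $\hat b_T$ and $n_T$, for any integers $k_T$ such that $k_T\to\infty$ and $k_T/T\to0$ along $\mathcal T$.*

**COROLLARY 1.** *Let $F$ and $\beta$ be as in Definition 1.*

*i. $R_T(m_T(0;\hat b_T)-m(0))$ is bounded in probability for every chain in $\mathcal P(F,\beta)$ if and only if $\ell_T=O(\sqrt{n_T})$.*

*ii. $m_T(0;\hat b_T)$ is consistent for every chain in $\mathcal P(F,\beta)$ if and only if $\ell_T=o(n_T)$.*

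The chain of Theorem 3-(ii) misleads the estimator along a subsequence. When $\ell_T/n_T$ diverges, a single chain does so for all large sample sizes.

**THEOREM 4.** *Let $F$ and $\beta$ be as in Definition 1, with $\ell_T/n_T\to\infty$. Then $\mathcal P(F,\beta)$ contains a conditionally symmetric, aperiodic, positive Harris chain such that*

$$\lim_{T\to\infty}\mathbb P\big(m_T(0;\hat b_T)>1/2\big)=1.$$

*For every $\beta$ as in Definition 1, there is an $F$ satisfying Assumption F with $\ell_T/n_T\to\infty$.*

For this chain $m\equiv0$ and $R_T\to\infty$, so that the random rate reports an accuracy which the estimator does not have. With $\beta_s=2^{-s}$ the chain is geometrically ergodic. It is then necessarily nonreversible, since reversible geometrically ergodic chains have $\Gamma<\infty$, see Roberts and Rosenthal (1997).

Without mixing, the failure need not be confined to one point. In the next theorem the bandwidth is computed separately at each $x$.

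**THEOREM 5.** *Let $L,\sigma>0$, and let $k_T\le T$ be positive integers with $k_T/T\to0$. There are a stationary, ergodic, conditionally symmetric Markov chain with uniform marginal on $[-1,1]$, and integers $T_j\to\infty$, with the following property. If $\hat m_T(x)$ is either $m_T(x;\hat b_T)$ or $m_T(x;\hat b_{T,k_T})$, then almost surely*

$$\liminf_{j\to\infty}\int_0^1|\hat m_{T_j}(x)|\,dx\ge\frac14,\qquad\limsup_{j\to\infty}|\hat m_{T_j}(x)|\ge\frac12\ \text{ for almost every }x\in(0,1).$$

## 4. Examples of the cost of design-adaptation

Corollary 1 gives the following thresholds, where $\theta,\gamma,a>0$.

| $F(b)$ | $\beta_s$ | order of $n_T$ | order of $\ell_T$ | rate $R_T$ for all chains | consistency for all chains |
|---|---|---|---|---|---|
| $b$ | $s^{-\theta}$ | $T^{2/3}$ | $T^{1/(1+\theta)}$ | $\theta\ge2$ | $\theta>1/2$ |
| $b^\gamma$ | $s^{-\theta}$ | $T^{2/(2+\gamma)}$ | $T^{1/(1+\theta)}$ | $\theta\ge\gamma+1$ | $\theta>\gamma/2$ |
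| $\exp(1-b^{-a})$ | $2^{-s}$ | $(\ln T)^{2/a}$ | $\ln T$ | $a\le1$ | $a<2$ |

The second row corresponds to the Box-Cox designs of Guerre (2004, Section 4), with $\gamma=1/\alpha$. For $\gamma/2<\theta<\gamma+1$, the exact order is $T^{1/(1+\theta)-2/(2+\gamma)}$. The condition $\theta>\gamma/2$ is also the one under which Delattre and Gaïffas (2011, Proposition 1) show that their random and deterministic rates agree. The third row has the type of small ball decay met with functional data, $a=2$ being the exponent of Brownian motion.

When $\ell_T=o(n_T)$, the loss is due to the estimator alone, and rounding the bandwidth removes it. Following the idea of a geometric grid in Delattre and Gaïffas (2011), let $\tilde b_T$ be the smallest number $2^j$, $j\in\mathbb Z$, with $2^j\ge\hat b_T$.

**PROPOSITION 1.** *Let $F$ and $\beta$ be as in Definition 1, with $\ell_T=o(n_T)$. Then $m_T(0;\tilde b_T)$ has exact order $n_T^{-1/2}$ over $\mathcal P(F,\beta)$, and every estimator satisfies (3.3) with $r_T=n_T^{-1/2}$.*

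For a uniform marginal and $\theta=1$, rounding improves the order from $T^{-1/6}$ to $T^{-1/3}$. Changing the number of neighbors does not achieve this, since the best order is then $T^{-1/4}$ by the next result.

**PROPOSITION 2.** *Let $F(b)=b$ and $\beta_s=s^{-\theta}$ with $0<\theta<2$, and set $r_T=T^{-\theta/(2+2\theta)}$. For every deterministic sequence $1\le k_T\le T$, the $k_T$-nearest neighbor estimator satisfies (3.3) over $\mathcal P(F,\beta)$. It has exact order $r_T$ when $k_T=\lceil\sqrt{T\ell_T}\rceil$.*

All these results concern the uniform kernel. The continuous kernels of Guerre (2004, Theorem 3) are not studied here.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Additional notations and conventions

The letter $C$ denotes universal constants which may change from line to line.

For a finite word $w=(w_1,\dots,w_l)$ of signs $\pm1$, set $\varphi(w)=\sum_{i\le l}w_i2^{-i}$, with $\varphi(\emptyset)=0$. For $l\ge1$ this is an odd multiple of $2^{-l}$. The map $\varphi$ is one to one, and

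$$w'\text{ begins with }w\iff|\varphi(w')-\varphi(w)|<2^{-l},\tag{A.1}$$

$$\varphi(w')>\varphi(w)\text{ if }w'\text{ begins with }w+,\qquad\varphi(w')<\varphi(w)\text{ if }w'\text{ begins with }w-.\tag{A.2}$$

Lemmas A.1 to A.3 use the following setting. The sequence $\{d_t,t\ge0\}$ is positive, stationary and adapted to a filtration $\mathcal F_t$, with a continuous distribution function $F$. Its $\beta$-mixing coefficients are at most $\beta_s$ and its maximal correlations at most $\rho(s)$. The $\eta_t$ are Hilbert-valued martingale differences with $\mathbb E[\|\eta_t\|^4|\mathcal F_{t-1}]\le1$. The variables $u_t=F(d_t)$ are uniform, and for an interval $I$ we set

$$\nu_t(I)=\sum_{s=1}^t\mathbb I(u_{s-1}\in I),\qquad\Sigma_t(I)=\sum_{s=1}^t\eta_s\,\mathbb I(u_{s-1}\in I).$$

The quantities $N_t(b)$, $\hat b_t$, $R_t$, $\hat b_{T,k}$, $b_T$ and $n_T$ are computed from the distances $d_t$.

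Almost surely, no $u_t$ equals one of the countably many values which $F$ takes on a nondegenerate interval. Hence $d_t\le b$ if and only if $u_t\le F(b)$, simultaneously for all $b$. In particular $N_t(b)=\nu_t(0,F(b)]$.

### A.2. Intermediate results

The first lemma uses no mixing.

**LEMMA A.1.** *Let $0<q\le1$ and $J\ge0$, and let $\mathcal I_j$ be the partition of $(0,q]$ into $2^j$ equal intervals. Set*

$$V_t=\sum_{j=0}^J2^{j/4}\sum_{I\in\mathcal I_j}\nu_t(I)^2,\qquad\Delta_t=\max_{I\in\mathcal I_J}\nu_t(I).$$

*Then, for all $a,z>0$,*

$$\mathbb P\Big(\max_{t\le T}\sup_{u\le q}\|\Sigma_t(0,u]\|>\Delta_T+z\sqrt a,\ V_T\le a^2\Big)\le\frac C{z^4}.$$

*Proof of Lemma A.1.* Append to $\eta_t$ the real coordinate $\|\eta_t\|-\mathbb E[\|\eta_t\|\,|\mathcal F_{t-1}]$. This gives martingale differences with conditional fourth moments at most $3^4$. Denote their sums by $\tilde\Sigma_t(I)$, and set

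$$W_t=\sum_{j=0}^J2^{j/4}\sum_{I\in\mathcal I_j}\|\tilde\Sigma_t(I)\|^4.$$

Each $(0,u]$ is the disjoint union of at most one interval from each $\mathcal I_j$ and of a part of some $I'\in\mathcal I_J$. This part contributes at most

$$\sum_{s\le t}\|\eta_s\|\,\mathbb I(u_{s-1}\in I')\le\nu_t(I')+\|\tilde\Sigma_t(I')\|.$$

Since $\|\tilde\Sigma_t(I)\|\le2^{-j/16}W_t^{1/4}$ for $I\in\mathcal I_j$, it follows that $\sup_{u\le q}\|\Sigma_t(0,u]\|\le\Delta_T+CW_t^{1/4}$.

The process $V_t$ is predictable and nondecreasing, so $\tau=\max\{t\le T;V_t\le a^2\}$ is a stopping time. For Hilbert-valued martingale differences $\zeta_s$, the Burkholder-Rosenthal inequality (Pinelis, 1994) states that

$$\mathbb E\max_t\Big\|\sum_{s\le t}\zeta_s\Big\|^4\le C\,\mathbb E\Big(\sum_s\mathbb E[\|\zeta_s\|^2|\mathcal F_{s-1}]\Big)^2+C\sum_s\mathbb E\|\zeta_s\|^4.$$

As $\nu_\tau(I)\le\nu_\tau(I)^2$, it gives $\mathbb E\max_{t\le\tau}\|\tilde\Sigma_t(I)\|^4\le C\,\mathbb E\nu_\tau(I)^2$. Summing yields $\mathbb E\max_{t\le\tau}W_t\le C\,\mathbb EV_\tau\le Ca^2$. Since $\tau=T$ when $V_T\le a^2$, the Markov inequality ends the proof. $\square$

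In the next two lemmas there are two cases. Either $\ell=\ell_T$, and $z,z'$ depend only on $\epsilon$. Or $\Gamma<\infty$ and $\ell=1$, and $z,z'$ depend only on $\epsilon$ and $\Gamma$.

**LEMMA A.2.** *For every $\epsilon>0$ there is a $z\ge1$ such that, for all $T\ge1$ and $0<q\le1$, each of the following inequalities holds with probability at least $1-\epsilon$:*

$$|\nu_T(0,q]-Tq|\le z\sqrt{\ell Tq},\tag{A.3}$$

$$\max_{t\le2T}\sup_{u\le q}\|\Sigma_t(0,u]\|\le z(\sqrt{Tq}+\ell).\tag{A.4}$$

*Proof of Lemma A.2.* Set $n=2Tq$, and consider first $\ell=\ell_T$. Cut $\{0,\dots,2T-1\}$ into consecutive blocks of length $\lambda=\lceil8/\epsilon\rceil\ell$, the last one being possibly shorter.

The lemma of Berbee (1979) gives a sequence $u_t^*$ with the following properties. Each of its blocks has the law of the original block, and differs from it with probability at most $\beta_\lambda$. The first block is unchanged. The odd blocks are independent, and so are the even blocks. By (2.3), the two sequences differ with probability at most $2T\beta_\ell/\lambda\le\epsilon/4$.

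Each block count is at most $\lambda$. The starred version of $\nu_T(0,q]$ therefore has mean $Tq$ and variance at most $2\lambda Tq$. This gives (A.3).

Fix a parity. Let $\nu^*(I)$ be the sum of the starred counts of $I$ over the blocks of this parity. Let $Q(I)$ be the sum of the products of these counts over ordered pairs of distinct blocks. Then

$$\nu^*(I)^2\le\lambda\nu^*(I)+Q(I),\qquad\mathbb EQ(I)\le(2T|I|)^2,$$

and the first inequality implies $\nu^*(I)\le\lambda+\sqrt{Q(I)}$. Hence

$$\mathbb E\sum_{I\in\mathcal I_j}\nu^*(I)^2\le\lambda n+n^22^{-j},\qquad\mathbb E\max_{I\in\mathcal I_J}\nu^*(I)\le\lambda+n2^{-J/2}.$$

Let $J\ge0$ be the smallest integer with $2^{J/2}\ge n/\lambda$. Adding the two parities, the starred versions of $V_{2T}$ and $\Delta_{2T}$ have means at most $C(n+\lambda)^2$ and $4\lambda$. With probability at least $1-3\epsilon/4$, the original variables thus satisfy

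$$V_{2T}\le C(n+\lambda)^2/\epsilon,\qquad\Delta_{2T}\le16\lambda/\epsilon.$$

Lemma A.1, applied with horizon $2T$, gives (A.4).

If $\Gamma<\infty$, then $\operatorname{Var}\nu_t(I)\le\Gamma t|I|$. This gives (A.3), and also $\mathbb E\sum_{I\in\mathcal I_j}\nu_{2T}(I)^2\le\Gamma n+n^22^{-j}$. For the smallest $J\ge0$ with $2^J\ge n$, we get $\mathbb EV_{2T}\le C\Gamma(n+1)^2$ and $\mathbb E\Delta_{2T}^2\le(\Gamma+1)n$. Lemma A.1 gives (A.4) again. $\square$

**LEMMA A.3.** *For every $\epsilon>0$ there is a $z'$ such that, for all $1\le k\le T$, each of the following holds with probability at least $1-3\epsilon$.*

*i. If $n_T\ge z'\ell$, then $b_T/\sqrt2\le\hat b_T\le\sqrt2\,b_T$.*

*ii. $TF(\hat b_{T,k})\le z'(k+\ell)$ and $\|\Sigma_T(0,F(\hat b_{T,k})]\|\le z'(\sqrt k+\ell)$.*

*iii. $\|\Sigma_t(0,F(\hat b_t)]\|\le z'(\sigma R_t+\ell)$ for all $T\le t\le2T$.*

*Proof of Lemma A.3.* Let $z$ be as in Lemma A.2.

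(i). If $n_T\ge4z^2\ell$, (A.3) gives $|N_T(b_T)-n_T|\le n_T/2$. The claim follows from (2.1) and (3.1).

(ii). Set $n=\max(2k,4z^2\ell)$ and $q=\min(1,n/T)$. If $q<1$, choose $\bar b$ with $F(\bar b)=q$. Then (A.3) gives $N_T(\bar b)\ge n/2\ge k$, so that $F(\hat b_{T,k})\le q$. This inequality is trivial if $q=1$. It remains to apply (A.4).

(iii). Repeat this argument with $n_T$ in place of $k$. When $q<1$, we have $\bar b>b_T$ and $N_T(\bar b)\ge n_T$, so that $\hat b_t\le\bar b$ for all $t\ge T$. By (A.4), the norms in (iii) are at most $z(\sqrt n+\ell)$.

If $n_T<4z^2\ell$, then $\sqrt n\le3z\ell$. Otherwise the proof of (i) gives $\hat b_t\le\hat b_T\le\sqrt2b_T$, so that $\sqrt n=\sqrt{2n_T}\le2\sigma R_t$. $\square$

We now build the chains used for Theorems 3 and 4. Let $F$ satisfy Assumption F. For integers $i\ge i_0\ge1$, called *types*, consider numbers $p_i>0$ and nondecreasing powers of two $h_i\to\infty$ such that

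$$\delta=\sum_ip_ih_i\le\min\big(1/8,\ F(1/2),\ 1-F(1/2)\big).\tag{A.5}$$

*The underlying chain.* A countable chain $S_t$ has three kinds of states:

- an idle state $o$;
- the *probes* $(i,w)$, where $w$ is a word of length $0,\dots,h_i-1$;
- the *answers* $[i,w]$, where $w$ is a word of length $1,\dots,h_i$.

States of type $i$ have *height* $h_i$, and $o$ has height $0$.

Let the marks $M_t$ be i.i.d., equal to $i$ with probability $p_i$ and to $0$ otherwise. Let $\xi_t$ be i.i.d. fair signs, independent of the marks. If $M_t=i\ne0$ and $h_i$ is at least the height of $S_{t-1}$, then $S_t=(i,\emptyset)$ and a *run* of type $i$ starts. In all other cases the transition is

$$o\to o,\qquad(i,w)\to[i,w\xi_t],\qquad[i,w]\to\begin{cases}(i,w)&\text{if }w\text{ has length}<h_i,\\ o&\text{otherwise.}\end{cases}$$

A complete run of type $i$ lasts $2h_i$ periods. Given its start, a run is interrupted with probability at most

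$$2h_i\sum_{l:h_l\ge h_i}p_l\le2\sum_{l:h_l\ge h_i}p_lh_l\le2\delta.\tag{A.6}$$

The chain is irreducible and aperiodic. When it starts from $o$, the probes of type $i$ have probability at most $p_ih_i$ at any time, and so have the answers of type $i$. Thus $o$ has probability at least $1-2\delta$, and the chain is positive recurrent. Its stationary law $\mu$ satisfies the same bounds. From now on $S_t$ is stationary.

Let $\mu_i$ be the stationary mass of the probes of type $i$. Counting the uninterrupted runs started from $o$ gives $\mu_i\ge(1-2\delta)^2p_ih_i$, so that

$$p_ih_i/2\le\mu_i\le p_ih_i.\tag{A.7}$$

Also $\mu[i,w+]=\mu[i,w-]$, since both states are entered only from $(i,w)$, and with equal probabilities.

*The observed chain.* Choose disjoint intervals $K_i\subset(0,F(1/2)]$ of lengths $\mu_i$. Attach a set $A_s\subset[-1,1]$ to each state $s$ as follows.

- Cut $K_i$ into intervals of lengths $\mu(i,w)$, arranged in increasing order of $\varphi(w)$. The set $A_{(i,w)}$ consists of the $y$ for which $F(|y|)$ lies in the interval of $w$.
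- The sets $A_{[i,w+]}$ are disjoint intervals in $(1/2,1]$ of $\pi_F$-measure $\mu[i,w+]$, and $A_{[i,w-]}=-A_{[i,w+]}$. There is room for them by (A.5).
- The set $A_o$ is the rest of $[-1,1]$.

Then $\pi_F(A_s)=\mu(s)$ for every state $s$. Given the path of $S$, draw the $X_t$ independently from $\pi_F(\cdot|A_{S_t})$. Call a probe at time $t$ *positive* or *negative* if $S_{t+1}$ is its answer with last sign $+$ or $-$.

**LEMMA A.4.** *The process $X_t$ is a stationary, conditionally symmetric, aperiodic, positive Harris chain with marginal $\pi_F$, and*

$$\beta(s)\le4\sum_{i:4h_i>s}p_ih_i.\tag{A.8}$$

*Within a run, every positive probe is closer to $0$ than every negative probe. The response to a positive probe exceeds $1/2$.*

*Proof of Lemma A.4.* Since $X_t$ determines $S_t$, it is a Markov chain. It inherits the recurrence properties and the mixing coefficients of $S_t$, and its marginal is $\pi_F$. The sets $A_o$ and $A_{(i,w)}$ are symmetric, and the two answers to a probe are equally likely mirror images. This gives conditional symmetry. The ordering of the probes follows from (A.2), by comparing each probe with the last word of the run.

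For (A.8), run two copies of $S$ with independent stationary starts and the same $(M_t,\xi_t)$. Suppose that at some time both have height at most $h$, a power of two. If a mark $i$ with $h_i\ge h$ occurs in the next $2h$ steps, the first such mark sends both copies to the same state. Otherwise both have height at most $h/2$ after these steps.

By induction, the copies meet within $2h+h+\dots+2<4h$ steps. Hence $\beta(s)\le2\mu(\text{height}>s/4)$, which gives (A.8). $\square$

### A.3. Proofs of main results

**A.3.1. Proof of Theorem 1.** Take $d_t=\|X_t-x\|$ and $\eta_t=e_t\mathbb I(X_{t-1}\in\mathcal D)/(\kappa\sigma)$. By (2.1), $N_T(\hat b_T)\ge\max(1,\sigma^2R_T^2)$. When $\hat b_T\le r$ and the event of Lemma A.3-(iii) holds, (2.2) gives

$$\|m_T(x;\hat b_T)-m(x)\|\le\frac1{R_T}+\frac{\kappa\sigma z'(\sigma R_T+\ell)}{\max(1,\sigma^2R_T^2)}.\tag{A.9}$$

With $\ell=\ell_T$ this proves (i). With $\ell=1$ the right-hand side is at most $(1+2\kappa z')/R_T$, which proves (ii). $\square$

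**A.3.2. Proof of Theorem 2.** Let $0=\tau_0<\tau_1<\cdots$ be the visit times to $\mathcal D$. The process $X_{\tau_i}$ is stationary, see Meyn and Tweedie (1993, Chapter 10). By the strong Markov property, Lemma A.3 applies with

$$d_i=\|X_{\tau_i}-x\|,\qquad\eta_i=e_{\tau_{i-1}+1}/(\kappa\sigma),$$

and with the filtration of the chain stopped at the $\tau_i$.

By recurrence, $\mathbb P(\hat b_T\le r)\to1$. On this event, the bandwidth and the estimator coincide with those computed from the first $N_T(\mathcal D)$ visits to $\mathcal D$.

Theorem 2.1 of Chen (1999) applies to Harris recurrent chains with $0<\pi(\mathcal D)<\infty$. It gives a deterministic $a_T$ such that $N_T(\mathcal D)/a_T$ and its inverse are bounded in probability. So, with probability at least $1-\epsilon$, $N_T(\mathcal D)$ lies in one of $K$ deterministic ranges $[T',2T']$, where $K$ depends on $\epsilon$ but not on $T$.

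Apply Lemma A.3-(iii) to each range, with $\epsilon/K$ in place of $\epsilon$. Since $\ell_{T'}\le\ell_{N_T(\mathcal D)}$ on the relevant range, the result follows as in (A.9). $\square$

**A.3.3. Proof of Theorem 3 and Corollary 1.** The first three steps prove (ii) and (iii) together.

*Step 1. Position and length of the run.* For (ii), set $n=n_T$ and $G(v)=\sigma^2/(LF^{-1}(v/T))^2$. For (iii), set $n=k_T$ and $G(v)=k_T$. Write $N(v)=N_T(F^{-1}(v/T))$. On the scale $v=TF(b)$, the selected bandwidth is

$$\hat v=\min\{v;\ N(v)\ge G(v)\}.$$

In both cases $G$ is continuous and nonincreasing, $G(n)=n$, and $v^{2/\gamma}G(v)$ is nondecreasing. Along $\mathcal T$, we have $n\to\infty$ and $f=n/T\to0$.

Let $h$ be the largest power of two with $h\le\min(n,\ell_T/5)$. Then

$$4h<\ell_T,\qquad h\ge\min(n,\ell_T)/10,\qquad h/\sqrt n\to\infty.$$

By continuity there is a $v\in[n-h/4,n]$ with $G(v)=v+h/4$. It satisfies $v\ge3n/4$ and $n\le G(v)\le5n/4$. Set $\varepsilon=\min(\gamma,1)/60$. For $v\le v'\le v+\varepsilon h$,

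$$G(v)\ge G(v')\ge G(v)\Big(1+\frac{\varepsilon h}v\Big)^{-2/\gamma}\ge G(v)-\frac{10\varepsilon h}{3\gamma}\ge G(v)-\frac h{16}.\tag{A.10}$$

*Step 2. Choice of the chain.* Choose $T_1<T_2<\cdots$ in $\mathcal T$, index the quantities of Step 1 by $i$, and set $p_i=\varepsilon/T_i$. Note that $p_ih_i\le f_i$. Since $f\to0$ and $h\to\infty$ along $\mathcal T$, the $T_i$ can be taken so large and so sparse that:

- the $h_i$ are strictly increasing and (A.5) holds;
- the intervals $[f_i/2,2f_i]$ are disjoint, move towards $0$, and lie in $(0,F(1/2)]$;
- $p_{i+1}h_{i+1}\le\frac12\min(p_ih_i,T_i^{-2})$ and $f_{i+1}h_i\le1$.

Use Lemma A.4 with $K_i=(v_i/T_i,\ v_i/T_i+\mu_i]$, which lies in $[f_i/2,2f_i]$. Given $s$, let $i$ be the first type with $4h_i>s$. Since $4h_i<\ell_{T_i}$, (A.8) and (2.3) give

$$\beta(s)\le8p_ih_i\le4h_i/T_i<\beta_{4h_i}\le\beta_s.$$

Hence the chain belongs to $\mathcal P(F,\beta)$.

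*Step 3. The estimator at $T=T_i$.* We drop the index $i$ from $n,h,v,f$ and let $i\to\infty$. Let $E$ be the event that:

- $S_0$ has height less than $h$;
- none of $M_1,\dots,M_T$ exceeds $i$;
- exactly one of them equals $i$, and it occurs at a time at most $T/2$.

Then $\mathbb P(E)\to\varepsilon e^{-\varepsilon}/2>\varepsilon/3$. On $E$, for large $i$, the sample contains exactly one run of type $i$, which is complete, and no run of a higher type. Given $E$, this run has at least $h/3$ positive probes with probability tending to one.

Set $a=F^{-1}(v/T)$ and $Z=\sum_{t=1}^TX_t\mathbb I(|X_{t-1}|\le a)$. Since $m\equiv0$, we have $\mathbb EZ^2\le v=o(h^2)$.

Let $B$ be the number of visits to $[-a,a]\cap A_o$ before time $T$. The rest of $[-a,a]$ consists of probes of higher types, with total mass at most $T^{-2}$. So $N(v)=B$ on $E$, and $|\mathbb EB-v|\le1/T$.

Given $S$, the variable $B$ is binomial with success probability at most $2f$. Its number of trials is the number $I_T$ of idle periods. By (A.8),

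$$\operatorname{Var}I_T\le T\Big(1+8\sum_lp_lh_l\min(4h_l,T)\Big)\le C(Th_{i-1}+h^2).$$

Using $fh_{i-1}\le1$, we obtain

$$\operatorname{Var}B\le n+4f^2\operatorname{Var}I_T\le C(n+f^2h^2)=o(h^2).$$

For large $i$, the following therefore hold together with probability at least $\varepsilon/3$: the event $E$ occurs, the run has at least $h/3$ positive probes, $|B-v|\le h/16$, and $|Z|\le h/32$.

In this case $N(v)=B<G(v)$, while $N(v+T\mu_i)=B+h\ge G(v)$. Hence

$$v<\hat v\le v+T\mu_i\le v+\varepsilon h.$$

The only observations in this range are the probes of the run. Their distances are distinct, so that $G(\hat v)\le N(\hat v)\le G(\hat v)+1$. By (A.10), the number $N(\hat v)-B$ of selected probes satisfies

$$\frac h8\le N(\hat v)-B\le\frac{5h}{16}+1\le\frac h3.$$

By Lemma A.4, all the selected probes are positive. Since $N(\hat v)\le2n$, the estimator is at least

$$\frac{h/16-h/32}{2n}=\frac h{64n}\ge\frac1{640}\min\Big(1,\frac{\ell_T}n\Big).$$

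This proves (ii) and (iii). In case (ii), the same event also gives

$$\sigma^2R_T^2=G(\hat v)\ge n_T/2.\tag{A.11}$$

*Step 4. A lower bound for all estimators.* Let $\phi$ be even, with $|\phi|\le1$ and $\int\phi\,d\pi_F=0$. The kernel

$$P_\phi(y,dy')=(1+\phi(y)\operatorname{sgn}y')\,\pi_F(dy')\tag{A.12}$$

preserves $\pi_F$ and satisfies $P_\phi^2(y,\cdot)=\pi_F$. So $\beta(1)\le\sup|\phi|$ and $\beta(s)=0$ for $s\ge2$. Its conditional mean is $c_F\phi$, where $c_F=\int|y|\,d\pi_F\in(0,1]$.

Take for $\phi$ the function $L(b_T-|y|)_+$ minus its $\pi_F$-mean. For large $T$, this chain belongs to $\mathcal P(F,\beta)$ and has $m(0)\ge c_FLb_T/2$. The i.i.d. chain also belongs to the class and has $m(0)=0$. The Kullback-Leibler divergence of the first sample from the second is at most

$$T\int\phi^2d\pi_F\le L^2b_T^2TF(b_T)=\sigma^2.$$

Any test between them thus has an error probability of at least $e^{-\sigma^2}/4$ (Tsybakov, 2009, Theorem 2.2). As $Lb_T=\sigma n_T^{-1/2}$, every estimator satisfies (3.3) with $r_T=n_T^{-1/2}$.

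*Step 5. Proof of (i).* Let $r_T$ be the order stated in (i). If $n_T\ge z'\ell_T$, Theorem 1 and Lemma A.3-(i) give the bound required in (3.2). Otherwise $r_T\ge\min(1,1/z')$, and the error is always at most $2$. This proves (3.2).

If (3.3) failed, there would be $T_j\to\infty$ along which the error exceeds $r_{T_j}/j$ with probability at most $1/j$, uniformly over the class. Along a subsequence, $\ell_T/\sqrt{n_T}$ is bounded or diverges. The first case contradicts Step 4, and the second contradicts (ii). $\square$

We turn to Corollary 1. If $\ell_T=O(\sqrt{n_T})$, Lemma A.3-(i) shows that $\ell_T/R_T$ is bounded in probability, and Theorem 1 applies. Otherwise $\ell_T/\sqrt{n_T}$ diverges along some $\mathcal T$. By Step 3 and (A.11), the normalized error then exceeds a constant multiple of $\min(\sqrt{n_T},\ell_T/\sqrt{n_T})$ with probability at least $\varepsilon/3$ along the $T_i$. This proves part (i).

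Sufficiency in part (ii) follows from Theorem 3-(i). Necessity follows from Theorem 3-(ii), applied to a set of sample sizes along which $\ell_T/n_T$ stays away from $0$. $\square$

**A.3.4. Proof of Theorem 4.**

*Step 1. Choice of the chain.* Write $\bar n_i=n_{2^i}$, $\bar b_i=b_{2^i}$ and $f_i=F(\bar b_i)=2^{-i}\bar n_i$. By (3.1) and Assumption F,

$$\frac12=\frac{f_{i+1}\bar b_{i+1}^2}{f_i\bar b_i^2}\ge\Big(\frac{f_{i+1}}{f_i}\Big)^{1+2/\gamma}.$$

So $f_{i+1}\le\varrho f_i$ with $\varrho=2^{-\gamma/(\gamma+2)}<1$. In particular $\bar n_{i+1}\le2\bar n_i$.

For $i\ge i_0$, let $p_i=2^{-i}$ and let $h_i$ be the smallest power of two with $h_i\ge9\bar n_i$. Then

$$\sum_{l\ge i}p_lh_l\le C_0f_i,\qquad C_0=18/(1-\varrho).$$

Take $i_0$ so large that (A.5) holds and that $\lambda_i=\lceil4C_0\bar n_i\rceil<\ell_{2^i}$ for all $i\ge i_0$. Use Lemma A.4 with the adjacent intervals

$$K_i=\Big(\sum_{l>i}\mu_l,\ \sum_{l\ge i}\mu_l\Big].$$

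If $i$ is the first type with $4h_i>s$, then $s<\lambda_i$ and

$$\beta(s)\le4C_0f_i\le2^{-i}\lambda_i<\beta_{\lambda_i}\le\beta_s.$$

So the chain belongs to $\mathcal P(F,\beta)$. By (A.7), $\mu_{i+1}\ge f_{i+1}$. Every probe of type $i$ is therefore at distance at least $\bar b_{i+1}$ from $0$.

*Step 2. A likely event.* Fix an integer $A\ge1$ and set $j=\lfloor\log_2T\rfloor-A$. Let $E_T$ be the event that:

- one of $M_1,\dots,M_T$ is at least $j$;
- neither $S_0$ nor $S_T$ has type at least $j$;
- every run of a type $i\ge j$ starting in $\{1,\dots,T\}$ is complete and has at least $h_i/3$ positive probes.

The expected number of marks at least $j$ is $T2^{1-j}$, which lies between $2^{A+1}$ and $2^{A+2}$. So the first condition fails with probability at most $\exp(-2^{A+1})$. The second fails with probability $o(1)$.

By (A.6) and the Hoeffding inequality, a given run violates the third condition with probability at most $2\sum_{l:h_l\ge h_j}p_lh_l+e^{-h_j/18}=o(1)$. Hence

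$$\liminf_{T\to\infty}\mathbb P(E_T)\ge1-\exp(-2^{A+1}).$$

*Step 3. The estimator on $E_T$.* A mark fails to start a run only when a run of a higher type is in progress. So on $E_T$ the largest type $i$ in the sample is at least $j$. The probes of type $i$ are the observations nearest to $0$.

For each run of type $i$, consider the distance of its farthest positive probe, and let $d$ be the smallest of these distances. By Lemma A.4, every negative probe of type $i$ is farther than $d$. All the observations in $[-d,d]$ are therefore positive probes. Moreover $d\ge\bar b_{i+1}$, so that

$$N_T(d)\ge h_i/3\ge\bar n_{i+1}\ge\sigma^2/(Ld)^2.$$

Hence $\hat b_T\le d$ and $m_T(0;\hat b_T)>1/2$. Letting $A\to\infty$ proves the first claim.

*Step 4. Choice of $F$ for a given $\beta$.* Since $\beta_s>0$, the sequence $c_T=\ell_T^{-1/4}$ is nonincreasing from $1$ to $0$. The function $g(b)=1/\max\{T;c_T\ge b\}$ is positive and nondecreasing on $(0,1]$.

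Set $F(b)=\int_0^bg\big/\int_0^1g$. This function is convex and satisfies Assumption F with $\gamma=1$. For large $T$, we have $F(c_T)\le g(c_T)\le1/T$, and therefore $L^2c_T^2TF(c_T)<\sigma^2$. So $b_T>c_T$ and $n_T\le(\sigma/L)^2\sqrt{\ell_T}$, which gives $\ell_T/n_T\to\infty$. $\square$

**A.3.5. Proof of Theorem 5.**

*Step 1. Ordering the past.* For $t\in\mathbb Z$, let $\xi_t$ be i.i.d. fair signs. Let $M_t\ge0$ be i.i.d. integers, independent of the signs, with $\mathbb P(M_t\ge j)=q_j$. Here $q_0=1$ and $q_1=1/4$, and the numbers $q_{j+1}\le q_j/2$ are chosen in Step 3.

Set $Y_t=(M_t,\xi_{t-1})$, and let $\tau_j(t)$ be the last $s\le t$ with $M_s\ge j$. The *cell of level $j$* at time $t$ is

$$C_j(t)=\big(\xi_{t-1};\ Y_{\tau_j(t)+1},\dots,Y_t\big).$$

It takes countably many values, each with probability at most $q_j$. The cell $C_{j+1}(t)$ determines its *parent* $C_j(t)$. It also determines its *record*, which is the word of the signs $\xi_{s+1}$, listed chronologically over the times $s$ such that

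$$\tau_{j+1}(t)<s\le t-2\quad\text{and}\quad C_j(s)=C_j(t).$$

Order the two cells of level $0$ by $-\prec+$. Order the cells of level $j+1$ first by their parents, then by the value of $\varphi$ at their records, and then by a fixed enumeration. To a cell $c$ of level $j$, attach the interval

$$J_c=[\,\mathbb P(C_j(0)\prec c),\ \mathbb P(C_j(0)\preceq c)\,].$$

The intervals of one level have disjoint interiors and total length $1$. Each is contained in the interval of its parent. Let $U_t$ be the point common to all the $J_{C_j(t)}$, and set $X_t=\xi_tU_t$.

*Step 2. Properties of $X_t$.* A point drawn uniformly in $J_{C_j(t)}$ is uniform on $[0,1]$ and lies within $q_j$ of $U_t$. So $U_t$ is uniform, and almost surely it is not an endpoint of any $J_c$. It therefore determines all the $C_j(t)$, and hence all the $Y_s$ with $s\le t$.

It follows that $X_t$ determines its own past and is a Markov chain. It is stationary and ergodic as a function of an i.i.d. sequence. The sign $\xi_t$ is independent of $(U_t,X_{t-1})$, so the chain is conditionally symmetric with uniform marginal. Finally, the ordering of level $0$ shows that

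$$X_s>0\ \Longrightarrow\ |X_{s+1}|\ge1/2.\tag{A.13}$$

*Step 3. Choice of $q_{j+1}$.* The law of the process $(C_j(t),\xi_t)$ depends only on $q_1,\dots,q_j$. Given these numbers, choose a finite set $\mathcal G_j$ of cells of level $j$, each containing at least one letter $Y_s$, with total probability at least $1-2q_j$. Choose $\delta_j=2^{-l_j}$, with $l_j$ an integer, such that $\delta_j\le2^{-j}|J_c|$ for all $c\in\mathcal G_j$. Set

$$k'_T=\max\big(k_T,\lceil\sigma^2/(L\delta_j)^2\rceil\big)=o(T).$$

By the ergodic theorem there is a $T_j\ge j$ such that, with probability at least $1-2^{-j}$, every $c\in\mathcal G_j$ satisfies the following two conditions.

(a) There are at least $l_j$ times $s\in[-T_j,-2]$ with $C_j(s)=c$.

(b) For each sign $\pm$, there are at least $k'_{T_j}$ times $s\in[0,T_j-1]$ with $C_j(s)=c$, $\xi_s=+$ and $\xi_{s+1}=\pm$.

Then take $q_{j+1}>0$ so small that the next condition holds with probability at least $1-2^{-j}$.

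(c) $M_s\le j$ for all $|s|\le T_j$.

By the Borel-Cantelli lemma, almost surely (a), (b) and (c) hold for all large $j$. Fix such a $j$ and a cell $c\in\mathcal G_j$.

*Step 4. The observations in $J_c$.* Let $0\le s<t<T_j$ be two visits to $c$. Visits to $c$ are never consecutive, because a nonempty list of letters is longer than the list of the previous period. By (c), the record of $C_{j+1}(t)$ thus begins with the record of $C_{j+1}(s)$ followed by $\xi_{s+1}$.

By (A.2), $U_s<U_t$ if $\xi_{s+1}=+$, and $U_s>U_t$ otherwise. Hence the observations in $J_c$ with a positive response lie to the left of all those with a negative response.

By (a) and (c), all these records begin with one word $w$ of length $l_j$. By (A.1), the cells with parent $c$ whose records begin with $w$ are consecutive in the order. Their total probability is at most $2^{-l_j}$. Indeed, given the marks, the event $\{C_j(s)=c\}$ depends only on signs before time $s$, so that the successive recorded signs are independent and fair. The observations in $J_c$ therefore lie in an interval $H_c\subset J_c$ of length at most $\delta_j$.

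*Step 5. Conclusion.* Call $x\in J_c$ *exposed* if its distance to $H_c$ is at least $\delta_j$, and if every observation in $J_c$ is closer to $x$ than every observation outside $J_c$.

In a component of $J_c\setminus H_c$ of length $g$, the points whose distance to $H_c$ lies in $[\delta_j,(g-\delta_j)/2)$ are exposed. So the exposed points of $J_c$ have measure at least

$$|J_c|/2-4\delta_j\ge(1/2-2^{2-j})|J_c|.$$

At an exposed point, (b) and Step 4 show that the $k'_{T_j}$ nearest observations have responses of the same sign. By (A.13), these responses have absolute value at least $1/2$. The $k_{T_j}$-nearest neighbor estimator averages some of them. So does the design-adaptive estimator, since $L^2\delta_j^2k'_{T_j}\ge\sigma^2$. In both cases $|\hat m_{T_j}(x)|\ge1/2$.

Let $B_j$ be the set of all exposed points. The cells of level $j$ have length at most $q_j$, and those outside $\mathcal G_j$ have total length at most $2q_j$. Hence $\liminf_j|B_j\cap J|\ge|J|/2$ for every interval $J\subset[0,1]$. Taking $J=[0,1]$ gives the first claim. The set $\limsup_jB_j$ fills at least half of every interval, so it has full measure by the Lebesgue density theorem. This gives the second claim. $\square$

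## APPENDIX B: PROOFS OF PROPOSITIONS 1 AND 2

**B.1. Proof of Proposition 1.** The lower bound is Step 4 of Section A.3.3.

By Lemma A.3-(i), $b_T/\sqrt2\le\hat b_T\le\sqrt2b_T$ with probability tending to one, uniformly over the class. On this event, $\tilde b_T$ is one of at most three deterministic values in $[b_T/\sqrt2,2\sqrt2b_T]$, and $N_T(\tilde b_T)\ge N_T(\hat b_T)\ge n_T/2$.

For each of these values $b$, the martingale in (2.2) has second moment at most $TF(b)$. If $b\le b_T$, this is at most $n_T$. If $b>b_T$, then (A.3) gives $N_T(b)\ge TF(b)/2$ with probability tending to one, and $TF(b)\ge n_T$. In both cases the last term of (2.2) is $O_{\mathbb P}(n_T^{-1/2})$ on $\{\tilde b_T=b\}$, uniformly over the class. The first term is at most $2\sqrt2\,\sigma n_T^{-1/2}$. $\square$

**B.2. Proof of Proposition 2.** Here $\ell_T=\lceil T^{1/(1+\theta)}\rceil$, so that $r_T$ has the order of $\sqrt{\ell_T/T}$ and $\ell_T/T^{1/3}\to\infty$. By (2.2) and Lemma A.3-(ii), the error is

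$$O_{\mathbb P}\Big(\frac{k_T+\ell_T}T+\frac1{\sqrt{k_T}}+\frac{\ell_T}{k_T}\Big)$$

uniformly over the class. This is $O_{\mathbb P}(r_T)$ when $k_T=\lceil\sqrt{T\ell_T}\rceil$.

For the lower bound, arguing as in Step 5 of Section A.3.3, it suffices to treat subsequences of the following three kinds.

*Case 1: $k_T=k$ is constant.* Take the i.i.d. chain. The response to the nearest observation has absolute value at least $1/2$ with probability at least $1/2$. Its sign is fair and independent of all the absolute values and of the other signs. So the error is at least $1/(2k)$ with probability at least $1/4$.

*Case 2: $k_T\to\infty$ and $k_T\le\sqrt{T\ell_T}$.* Then $k_T/T\to0$ and $\ell_T/\sqrt{k_T}\to\infty$. Theorem 3-(iii) applies, and $\min(1,\ell_T/k_T)\ge\sqrt{\ell_T/T}$.

*Case 3: $k_T>\sqrt{T\ell_T}$.* Take the kernel (A.12) with $\phi(y)=c(|y|-1/2)$ and $c=\min(L,1)$. This chain belongs to the class, and $m(y)-m(0)=c|y|/2$.

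By the Markov inequality, $N_T(k_T/(8T))\le k_T/2$ with probability at least $3/4$. On this event, the average of $m(X_{t-1})-m(0)$ over the selected observations is at least $ck_T/(32T)$.

The mixing coefficients of this chain vanish from lag $2$ on, so Lemma A.3-(ii) applies with $\ell\le2$. The average of the selected innovations is thus $O_{\mathbb P}(k_T^{-1/2})$. This is $o_{\mathbb P}(k_T/T)$, because $k_T^{3/2}/T\ge(\ell_T^3/T)^{1/4}\to\infty$. Since $k_T/T\ge\sqrt{\ell_T/T}$, the lower bound follows. $\square$
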